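# Kantorovich's theorem for Newton's method on diffeomorphism groups

Claude

*Autonomous unpublished manuscript*

**Abstract:** Newton's method on a Lie group moves along one-parameter subgroups. We study it on the group of $H^s$ diffeomorphisms of a closed $d$-dimensional manifold, $s>d/2+1$, where each step composes the current iterate with the flow of a vector field. We prove a Kantorovich criterion for maps that have an invertible derivative and satisfy a tame Lipschitz condition between $H^s$ and $H^{s+\delta}$, with $\delta>1/2$. No smoothing is used. The iterates converge in $H^r$ for $s\le r<s+\delta$, with order at least an explicit number $q(\delta)\in(1,2)$; for instance, $q(1)=\sqrt2$. On flat tori of dimension at least two, the theorem is sharp for this class of maps: it is false for $\delta\le1/2$, the exponent in the criterion cannot be raised, the order $q(\delta)$ is attained, and convergence in $H^{s+\delta}$ can fail.

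**Key words:** Newton's method, Diffeomorphism group, Kantorovich's theorem, Tame Lipschitz condition, Order of convergence

## INTRODUCTION

Kantorovich's theorem (Kantorovich and Akilov, 1982) guarantees the convergence of Newton's method from a Lipschitz constant and the length of the first step. Ferreira and Svaiter (2002) proved it for the iteration along geodesics of a Riemannian manifold, and Dedieu *et al.* (2003) did the same for Smale's point estimates.

On a Lie group one can use one-parameter subgroups instead of geodesics. This gives the iteration $x_{n+1}=x_n\cdot\exp[-\mathrm df_{x_n}^{-1}f(x_n)]$ of Owren and Welfert (2000); see also (Mahony, 1996). Wang and Li (2007) obtained a Kantorovich criterion for it. Point estimates and weaker Lipschitz conditions were treated later in (Li *et al.*, 2009; Wang and Li, 2011; He *et al.*, 2013; Argyros and Hilout, 2015), and Manton (2015) proved local quadratic convergence for a wide class of related iterations. These results are set in finite dimensions.

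Kantorovich's theorem, however, was designed for functional equations. When the unknown function is a deformation, the relevant group is a group of diffeomorphisms (Ebin and Marsden, 1970). The group iteration is attractive there because flows preserve invertibility, and flows of divergence-free fields preserve volume. Exponential updates, combined with smoothing, are used in image registration (Vercauteren *et al.*, 2009). We know of no convergence theorem for the unmodified iteration on these groups, and the finite-dimensional argument does not carry over. On a torus of dimension at least two, the Lipschitz conditions of Wang and Li (2007) fail in $H^s$ for *every* $C^1$ map, and the Newton map is not even a contraction near a nondegenerate zero (Proposition 1).

We show that convergence can be recovered, and that the price is half a derivative. Suppose that $f$ satisfies a tame Lipschitz condition with constant $L$ between $H^s$ and $H^{s+\delta}$. Let $\beta$ and $B$ be the lengths of the first Newton step in these two spaces. If $\delta>1/2$ and
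$$L\beta\le c,\qquad L^{\delta}\beta^{2\delta-1}B\le c,$$
then the iteration converges to a zero, on any closed manifold, with order at least an explicit number $q(\delta)<2$ (Theorem 1). On flat tori of dimension at least two, the threshold $1/2$, the exponent $2\delta-1$ and the order $q(\delta)$ are all best possible (Theorems 2 and 3). In particular, for one quadratic polynomial map, 2-cycles of the iteration accumulate in $H^s$ at a nondegenerate zero.

Theorems 2 and 3 describe the worst case in the class. Their examples are nonlocal, and a particular equation may converge faster. We do not compute the constant $c$. We also assume that the derivative of $f$ is invertible without loss of regularity, so the loss studied here comes entirely from the exponential map.

Tame estimates, and the balancing of a growing high norm against a rapidly decaying low norm, are taken from Nash–Moser theory (Moser, 1966; Hamilton, 1982). The subgroup used in our examples is a semidirect product of the kind studied by Marquis and Neeb (2018). The multiplier $(e^{it}-1)/(it)$ that appears in them is familiar from the failure of the exponential map of a diffeomorphism group to be locally invertible (Hamilton, 1982).

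## NOTIONS AND PRELIMINARIES

Let $M$ be a closed smooth Riemannian manifold of dimension $d$. Fix real numbers $s>d/2+1$ and $\delta>0$, and put $\sigma=s+\delta$. Write $\delta=m+\alpha$, where $m\ge0$ is an integer and $0<\alpha\le1$. Set
$$r_j=s+j\quad(0\le j\le m),\qquad r_{m+1}=\sigma,\qquad \theta_j=r_{j+1}-r_j,\qquad \mathcal R=\{r_0,\dots,r_{m+1}\}.$$
The symbol $\lesssim$ denotes an inequality up to a factor depending only on $M,s,\delta$ and the Sobolev indices involved.

We embed $M$ isometrically in a Euclidean space and regard maps and vector fields as vector-valued functions. We write $\|w\|_r=\|(1-\Delta)^{r/2}w\|_{L^2}$, $|w|$ for the supremum norm, and $\nabla w$ for the tangential derivative. On a flat torus we take components in the constant frame instead. This gives equivalent norms, and the arguments apply to either choice. We have $|w|+|\nabla w|\lesssim\|w\|_s$ and
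$$\|w\|_{(1-\theta)r+\theta r'}\le\|w\|_r^{1-\theta}\|w\|_{r'}^{\theta},\qquad 0\le\theta\le1. \tag{1}$$
Eq.(1) and Young's inequality give
$$\|v\|_{s+1}\|w\|_{r-1}\le\|v\|_s\|w\|_r+\|v\|_r\|w\|_s,\qquad r\ge s+1. \tag{2}$$

For $r>0$ we use the standard estimates
$$\|vw\|_r\lesssim|v|\,\|w\|_r+\|v\|_r|w|, \tag{3}$$
$$\|v\nabla w\|_r\lesssim|v|\,\|w\|_{r+1}+\|v\|_{r+1}|w|, \tag{4}$$
$$\|\Phi(\cdot,w)\|_r\le C(1+\|w\|_r). \tag{5}$$
In Eq.(5), $\Phi$ is smooth, the graph of $w$ lies in a fixed compact subset of its domain, and $C$ depends on $\Phi$, that subset and $r$. After localization, these estimates follow from (Bahouri *et al.*, 2011, Section 2.8). For Eq.(4), apply the paraproduct and remainder estimates given there, with $\|\nabla w\|_{B^{-1}_{\infty,\infty}}\lesssim|w|$.

For $r\ge s$, let $\mathcal G^r$ be the space of $H^r$ vector fields and $G^r$ the set of $C^1$ diffeomorphisms of class $H^r$. We need the following facts (Inci *et al.*, 2013; Bruveris and Vialard, 2017). The set $G^r$ is a Hilbert manifold and a topological group, and each map $\varphi\mapsto\varphi\circ\psi$ is smooth. Composition $H^r\times G^r\to H^r$ is continuous. The flow $t\mapsto\exp(tu)$ of $u\in\mathcal G^r$ is a $C^1$ curve in $G^r$, and $\exp:\mathcal G^r\to G^r$ is continuous. Finally, for $\varphi$ in a neighborhood $U$ of the identity in $G^s$,
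$$\|w\circ\varphi\|_r\lesssim\|w\|_r,\qquad 0\le r\le s. \tag{6}$$
We take $U=U^{-1}$ so small that, on $U$, the norm $\|\varphi\|_s$ is bounded and the nonzero singular values of $\nabla\varphi$ lie in $[1/2,2]$. Note that $1\lesssim\|\varphi\|_s$ for every $\varphi\in G^s$.

Let $f$ be a $C^1$ map from an open subset of $G^s$ to a Banach space, for example to $\mathcal G^s$. Put $\mathrm df_\varphi(u)=\frac{\mathrm d}{\mathrm dt}f(\exp(tu)\circ\varphi)|_{t=0}$ for $u\in\mathcal G^s$. Newton's method is
$$\varphi_{n+1}=\exp[-\mathrm df_{\varphi_n}^{-1}f(\varphi_n)]\circ\varphi_n. \tag{7}$$
With the product $x\cdot y=y\circ x$, this is exactly the iteration of Owren and Welfert (2000).

To state hypotheses and measure errors we use the usual chart $K(a)(x)=\mathrm{Exp}_x\,a(x)$, where $\mathrm{Exp}$ is the Riemannian exponential of $M$ and $a\in\mathcal G^s$ is small. On a flat torus, $K(a)=\mathrm{id}+a$. Given $\psi$ such that $\mathrm df_\psi$ is invertible, put
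$$F(a)=\mathrm df_\psi^{-1}f(K(a)\circ\psi),\qquad\text{so that}\quad F'(0)=I.$$
For small $a,\eta\in\mathcal G^s$, define $u$ and $D(a,\eta)$ by
$$u=(K'(a)\eta)\circ K(a)^{-1},\qquad \exp(u)\circ K(a)=K(a+\eta+D(a,\eta)). \tag{8}$$
The map $\eta\mapsto u$ is an isomorphism of $\mathcal G^s$, and $F'(a)\eta=\mathrm df_\psi^{-1}\mathrm df_{K(a)\circ\psi}(u)$. Hence, with $\varphi_n=K(a_n)\circ\psi$, Eq.(7) becomes
$$\eta_n=-F'(a_n)^{-1}F(a_n),\qquad a_{n+1}=a_n+\eta_n+D(a_n,\eta_n). \tag{9}$$

**Definition 1** Let $L\ge1$, and let $\psi\in G^\sigma$ be such that $\mathrm df_\psi$ is invertible. We say that $f$ satisfies the *tame Lipschitz condition* with constant $L$ at $\psi$ if $F$ is defined on $V=\{a:\|a\|_s<1/L\}$, $F(0)\in\mathcal G^\sigma$, and
$$\|(F'(a)-F'(b))h\|_r\le L\big(\|a-b\|_s\|h\|_r+\|a-b\|_r\|h\|_s\big)+L^2(\|a\|_r+\|b\|_r)\|a-b\|_s\|h\|_s \tag{10}$$
for all $r\in\mathcal R$, $a,b\in V\cap\mathcal G^r$ and $h\in\mathcal G^r$.

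For $r=s$ this is, up to a factor in $L$, the ordinary Lipschitz condition on $F'$. For larger $r$ it is the estimate that nonlinear differential operators satisfy. Indeed, let $f\circ K$ be a smooth differential operator of order $k<s-d/2$ whose linearization at $0$ is an isomorphism from $H^r$ to $H^{r-k}$ for $r\in\mathcal R$. Then Eq.(10) holds at $\psi=\mathrm{id}$ for some $L$, by the mean value formula and Eqs.(3) and (5).

**Definition 2** For $\delta>1/2$, let $q=q(\delta)$ be the root in $(1,2)$ of
$$2\sum_{j=0}^{m}\theta_j\,q^{-j-2}=1. \tag{11}$$

The left side decreases in $q$, equals $2\delta$ at $q=1$, and is less than $1$ at $q=2$. So the root exists and is unique. We have $q(\delta)=\sqrt{2\delta}$ for $\delta\le1$, $q(2)\approx1.77$, $q(3)\approx1.90$, and $q(\delta)\to2$ as $\delta\to\infty$.

We need three lemmas. The first is a standard tame estimate, whose short proof we include.

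**Lemma 1** Let $\varphi\in U\cap G^\sigma$ and $s\le r\le\sigma$. Then
$$\|w\circ\varphi\|_r\lesssim\|w\|_r+\|w\|_s\|\varphi\|_r,\qquad\|\varphi^{-1}\|_r\lesssim\|\varphi\|_r.$$

**Proof** The chain rule and Eq.(3) give
$$\|w\circ\varphi\|_r\lesssim\|(\nabla w)\circ\varphi\|_{r-1}+\|w\|_s\|\varphi\|_r.$$
If $r\le s+1$, the first assertion follows from Eq.(6). Otherwise, induction in unit steps of $r$ gives $\|(\nabla w)\circ\varphi\|_{r-1}\lesssim\|w\|_r+\|w\|_{s+1}\|\varphi\|_{r-1}$, and Eq.(2) applies.

Next, $\nabla(\varphi^{-1})=P\circ\varphi^{-1}$, where $P$ is the pseudoinverse of the rank $d$ matrix $\nabla\varphi$. It is a smooth function of $\nabla\varphi$, so $\|P\|_{r-1}\lesssim\|\varphi\|_r$ by Eq.(5). If $r\le s+1$, use Eq.(6). Otherwise the first assertion, induction and Eq.(2) give
$$\|\varphi^{-1}\|_r\lesssim\|\varphi\|_r+\|\varphi\|_{s+1}\|\varphi\|_{r-1}\lesssim\|\varphi\|_r.\qquad\square$$

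The next lemma measures how far the exponential map is from being additive. Its essential feature is that the factor gained by giving up a derivative is the *supremum* norm of the step.

**Lemma 2** Let $a,\eta\in\mathcal G^\sigma$, with $\|a\|_s$ and $\|\eta\|_s$ less than a sufficiently small constant depending on $M$ and $s$. Then, for $s\le r\le\sigma$ and $0\le\theta\le1$,
$$|D(a,\eta)|\lesssim\|\eta\|_s^2,\qquad\|D(a,\eta)\|_{r-\theta}\lesssim|\eta|^\theta\big(\|\eta\|_r+\|\eta\|_s\|a\|_r\big). \tag{12}$$

**Proof** Write $N=\|\eta\|_r+\|\eta\|_s\|a\|_r$ and $\varphi=K(a)$, and let $u$ be as in Eq.(8). By Eqs.(3) and (5), $\|\varphi\|_r\lesssim1+\|a\|_r$ and $\|K'(a)\eta\|_r\lesssim N$. With Lemma 1 we obtain
$$|u|\lesssim|\eta|,\qquad\|u\|_s\lesssim\|\eta\|_s,\qquad\|u\|_r\lesssim N.$$
By continuity, $\varphi_t=\exp(tu)\circ\varphi$ stays in $U$ and in the range of the chart for $0\le t\le1$. Apply Lemma 1 and Gronwall's inequality to $\varphi_t=\varphi+\int_0^tu\circ\varphi_{t'}\,\mathrm dt'$. This gives $\|\varphi_t\|_r\lesssim1+\|a\|_r+N$, and therefore
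$$\|\eta\|_s\|\varphi_t\|_r\lesssim N,\qquad\|u\circ\varphi_t\|_r\lesssim N. \tag{13}$$

Let $J(x,y)=\mathrm{Exp}_x^{-1}y$ near the diagonal, extended smoothly to $y$ in the ambient space. Put $b(t)=J(\cdot,\varphi_t)$. Then $b(0)=a$, $b'(0)=\eta$ and
$$D=\int_0^1b'(t)\,\mathrm dt-\eta=\int_0^1(1-t)\,b''(t)\,\mathrm dt.$$
Since $b'(t)=J_y(\cdot,\varphi_t)(u\circ\varphi_t)$, Eqs.(3), (5) and (13) give $\|D\|_r\lesssim N$.

A second differentiation gives $b''(t)=\Phi(\cdot,\varphi_t)(Z\circ\varphi_t)$, where $\Phi=(J_y,J_{yy})$ and $Z=((\nabla u)u,\ u\otimes u)$. We have $|Z|\lesssim|\eta|\,\|\eta\|_s$, which proves the first estimate in Eq.(12). By Eqs.(3) and (4),
$$\|Z\|_{r'-1}\lesssim|\eta|\,\|u\|_{r'},\qquad s\le r'\le\sigma.$$
If $r\le s+1$, Eq.(6) now gives $\|Z\circ\varphi_t\|_{r-1}\lesssim|\eta|N$. If $r>s+1$, Lemma 1 and Eqs.(2) and (13) give the same bound:
$$\|Z\circ\varphi_t\|_{r-1}\lesssim|\eta|\big(\|u\|_r+\|u\|_{s+1}\|\varphi_t\|_{r-1}\big)\lesssim|\eta|N.$$
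Consequently $\|b''(t)\|_{r-1}\lesssim|\eta|N+|Z|\,\|\varphi_t\|_r\lesssim|\eta|N$. This proves the second estimate for $\theta=1$. It is already known for $\theta=0$, and Eq.(1) gives the other values. $\square$

**Lemma 3** Suppose that $f$ satisfies the tame Lipschitz condition with constant $L$ at $\psi$. Let $r\in\mathcal R$, $a,h\in\mathcal G^r$ and $\|a\|_s\le1/(6L)$. Then $F'(a)$ is invertible and
$$\|F'(a)^{-1}h\|_r\le2\|h\|_r+8L\|a\|_r\|h\|_s,\qquad\|F(a)-F(0)-a\|_r\le\tfrac14\|a\|_r. \tag{14}$$
If moreover $\|F(0)\|_s\le1/(12L)$, then $F$ has exactly one zero $a^*$ in the ball $\|a\|_s\le1/(6L)$, and $\|a^*\|_r\le2\|F(0)\|_r$ for $r=s,\sigma$.

**Proof** Put $T=I-F'(a)$. Eq.(10) with $b=0$ gives
$$\|Th\|_r\le L\|a\|_s\|h\|_r+2L\|a\|_r\|h\|_s.$$
In particular $\|Th\|_s\le\|h\|_s/2$, and by induction
$$\|T^kh\|_r\le2^{-k}\|h\|_r+k2^{2-k}L\|a\|_r\|h\|_s.$$
Summing the Neumann series proves the first estimate. The second follows from $F(a)-F(0)-a=\int_0^1(F'(ta)-I)a\,\mathrm dt$.

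The map $a\mapsto a-F(a)$ is a contraction of the ball in the norm of $\mathcal G^s$. By Eq.(14) it preserves the subset on which $\|a\|_r\le2\|F(0)\|_r$ for $r=s,\sigma$. This subset is closed in $\mathcal G^s$ by weak compactness in $\mathcal G^\sigma$, so it contains the fixed point. $\square$

## CONVERGENCE CRITERIA

Throughout this section $f$ satisfies the tame Lipschitz condition with constant $L$ at $\psi$. We first examine a single step. The next Newton step need not be shorter than the present one in $H^s$, but it is quadratically small in the supremum norm. By Lemma 2, this gain becomes effective one iteration later.

**Lemma 4** There is $c_0=c_0(M,s,\delta)\in(0,1/6)$ with the following property. Let $a\in\mathcal G^\sigma$ with $L\|a\|_s\le c_0$. Put $\eta=-F'(a)^{-1}F(a)$ and $\varepsilon=\|\eta\|_s$, and suppose that $L\varepsilon\le c_0$. Then the next iterate $a_+$ and the next step $\eta_+$ in Eq.(9) exist and belong to $\mathcal G^\sigma$. With $N(r)=\|\eta\|_r+L\varepsilon\|a\|_r$, we have
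$$\|a_+-a\|_r+\|\eta_+\|_r\lesssim N(r)\quad(r\in\mathcal R),\qquad|\eta_+|\lesssim L\varepsilon^2, \tag{15}$$
$$\|\eta_+\|_{r_j}\lesssim|\eta|^{\theta_j}N(r_{j+1})+L\varepsilon N(r_j)\quad(0\le j\le m). \tag{16}$$

**Proof** By Lemma 3, $\eta\in\mathcal G^\sigma$. Let $D=D(a,\eta)$ and $h=a_+-a=\eta+D$. Lemma 2 gives $\|D\|_r+\|h\|_r\lesssim N(r)$. Since $N(s)\le2\varepsilon$, we have $\|a_+\|_s\le1/(6L)$ if $c_0$ is small. Thus $\eta_+$ exists and lies in $\mathcal G^\sigma$.

Using $F(a)+F'(a)\eta=0$, we can write $F(a_+)=F'(a_+)D+R$, where
$$R=(F'(a)-F'(a_+))D+\int_0^1(F'(a+th)-F'(a))h\,\mathrm dt.$$
By Eq.(10),
$$\|R\|_r\lesssim L\varepsilon N(r)+L^2\varepsilon^2(\|a\|_r+N(r))\lesssim L\varepsilon N(r).$$
Put $Q=F'(a_+)^{-1}R$. Eq.(14) gives
$$\|Q\|_r\lesssim L\varepsilon N(r)+L(\|a\|_r+N(r))\,L\varepsilon^2\lesssim L\varepsilon N(r).$$
In particular $|Q|\lesssim L\varepsilon^2$. Since $\eta_+=-D-Q$, the assertions follow from Eq.(12). $\square$

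**Theorem 1** Let $\delta>1/2$. There is $c=c(M,s,\delta)\in(0,1)$ such that the following holds. Suppose that $f$ satisfies the tame Lipschitz condition with constant $L$ at $\psi$. Let $a_0\in\mathcal G^\sigma$ and $\beta,B>0$ satisfy
$$\|a_0\|_s+\|\mathrm df_\psi^{-1}f(\psi)\|_s\le\beta,\qquad\|a_0\|_\sigma+\|\mathrm df_\psi^{-1}f(\psi)\|_\sigma\le B,$$
and
$$L\beta\le c,\qquad L^\delta\beta^{2\delta-1}B\le c. \tag{17}$$
Then Eq.(7), started at $K(a_0)\circ\psi$, defines a sequence $\varphi_n=K(a_n)\circ\psi$ in $G^\sigma$ that converges in $G^s$ to a zero $K(a^*)\circ\psi\in G^\sigma$ of $f$. This is the only zero with $\|a^*\|_s\le1/(6L)$, and it satisfies $\|a^*\|_s\le2\beta$ and $\|a^*\|_\sigma\le2B$. For each $r\in[s,\sigma)$ there are $C,\kappa>0$, depending only on $M,s,\delta,r$, such that
$$\|a_n-a^*\|_r\le C\beta^{(\sigma-r)/\delta}B^{(r-s)/\delta}\,e^{-\kappa\,q(\delta)^n},\qquad n\ge0. \tag{18}$$

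**Proof** The existence, uniqueness and size of $a^*$ follow from Lemma 3. Put
$$\Lambda=(B/\beta)^{1/\delta},\qquad[w]_r=\frac{\|w\|_r}{\beta\Lambda^{r-s}},\qquad\mu=\max\{L\beta,\ L\beta^2\Lambda\}.$$
The norms $[\cdot]_r$ also satisfy Eq.(1). By Eq.(17), $\mu\le\max\{c,c^{1/\delta}\}$, so we may take $\mu\le1$ as small as we wish. The constants below depend only on $M,s,\delta$, unless an index $r$ is indicated. Write
$$x_{n,j}=[\eta_n]_{r_j},\qquad y_n=x_{n,0}.$$

*Step 1: the recursion.* Call $n$ admissible if Lemma 4 applies to each of $a_0,\dots,a_n$. Eq.(14) gives $[\eta_0]_r\lesssim1$ for $r=s,\sigma$, so $0$ is admissible when $\mu$ is small.

By Eq.(15), each application of Lemma 4 multiplies $\|a\|_r+\|\eta\|_r$ by at most a constant, for $r=s,\sigma$. Together with Eq.(1), this gives $C_1\ge1$ such that, for admissible $n$,
$$[a_k]_r\le C_1^{k+1},\qquad[\eta_k]_r\le C_1^{k+1}\qquad(k\le n+1,\ s\le r\le\sigma). \tag{19}$$
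If $n\ge1$ is admissible, Eq.(15) gives $\Lambda|\eta_n|\lesssim\mu y_{n-1}^2$. Also $L\|\eta_n\|_s\le\mu y_n$. Dividing Eq.(16) by $\beta\Lambda^{j}$ and using Eq.(19) for $a_n$, we find
$$x_{n+1,j}\le C_2^{\,n}\Big\{(\mu y_{n-1}^2)^{\theta_j}(x_{n,j+1}+y_n)+\mu y_n(x_{n,j}+y_n)\Big\},\qquad0\le j\le m. \tag{20}$$

*Step 2: convergence.* Since $\theta_0=\min\{1,\delta\}$, we have $1<2\theta_0\le2$. Eq.(19) and Eq.(20) with $j=0$ imply
$$y_{n+1}\le\sqrt\mu\;C_3^{\,n}\max\{y_{n-1},y_n\}^{2\theta_0}. \tag{21}$$
Put $A=eC_1^2$. We show by induction that every $n$ is admissible and that
$$y_n\le Ae^{-n^2}. \tag{22}$$
For $n=0,1$, Eq.(22) follows from Eq.(19). If $n\ge1$ is admissible and Eq.(22) holds up to $n$, then Eq.(21) gives it for $n+1$, provided that
$$\sqrt\mu\le\inf_{k\ge1}A^{1-2\theta_0}C_3^{-k}\,e^{2\theta_0(k-1)^2-(k+1)^2}.$$
The infimum is positive because $2\theta_0>1$.

If $n$ is admissible and Eq.(22) holds up to $n+1$, then Eq.(15) gives
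$$\|a_{n+1}\|_s+\|\eta_{n+1}\|_s\lesssim\beta+A\beta\sum_{k\ge0}e^{-k^2}\lesssim\beta.$$
So $n+1$ is admissible when $\mu$ is small, independently of $n$. This closes the induction.

By Eqs.(15) and (22), $\{a_n\}$ converges in $\mathcal G^s$. Since $F(a_n)=-F'(a_n)\eta_n\to0$, its limit is $a^*$.

*Step 3: the order.* Let $q=q(\delta)$. Define $\gamma_{m+1}=0$ and
$$q^2\gamma_j=2\theta_j+q\gamma_{j+1},\qquad0\le j\le m.$$
Then $\gamma_j=2\sum_{i=j}^m\theta_iq^{j-i-2}$, so $0<\gamma_j\le\gamma_0=1$ by Eq.(11). Since $q>1$, the numbers $\nu_j=2\theta_j+\gamma_{j+1}-\gamma_j$ are positive.

Put $b_n=\kappa q^n+\ell n$, with $\kappa,\ell>0$ to be chosen. We claim that, for large $n$,
$$x_{n,j}\le e^{-\gamma_jb_n},\qquad0\le j\le m. \tag{23}$$
Suppose that this holds for $n-1$ and $n$. Eq.(20), with Eq.(19) for $x_{n,m+1}$, yields
$$x_{n+1,j}\le C_4^{\,n}\Big(e^{-2\theta_jb_{n-1}-\gamma_{j+1}b_n}+e^{-(1+\gamma_j)b_n}\Big).$$
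The definition of $\gamma_j$ and the inequality $(q-1)\gamma_j\le1$ give
$$2\theta_jb_{n-1}+\gamma_{j+1}b_n-\gamma_jb_{n+1}\ge\ell(\nu_jn-3),\qquad(1+\gamma_j)b_n-\gamma_jb_{n+1}\ge\ell(n-1).$$
Fix $\ell$ with $\ell\min\{1,\nu_0,\dots,\nu_m\}>\log C_4$. Then there is $n_1\ge1$, independent of $\kappa$, such that Eq.(23) passes from $n-1$ and $n$ to $n+1$ whenever $n\ge n_1$.

To start this induction, note that Eqs.(1), (19) and (22) give $x_{n,j}\le(Ae^{-n^2})^{1-j/\delta}C_1^{n+1}$, where $j\le m<\delta$. Hence there is $n_2\ge n_1$ such that $x_{n,j}\le e^{-\ell n-1}$ for all $n\ge n_2-1$ and $j\le m$. With $\kappa=q^{-n_2}$, Eq.(23) holds for $n_2-1$ and $n_2$, and therefore for all later $n$.

We conclude that $[a_{n+1}-a_n]_s\lesssim y_n\lesssim e^{-\kappa q^n}$, while $[a_{n+1}-a_n]_\sigma\le2C_1^{n+2}$. Interpolating and summing gives Eq.(18), with a smaller $\kappa$ depending on $r$. $\square$

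Theorem 1 contains both a criterion at the initial point and a convergence ball about a zero.

**Corollary 1** Let $\delta>1/2$, and let $f$ satisfy the tame Lipschitz condition with constant $L$ at $\psi$.

(1) If $\beta=\|\mathrm df_\psi^{-1}f(\psi)\|_s$ and $B=\|\mathrm df_\psi^{-1}f(\psi)\|_\sigma$ satisfy Eq.(17), then Newton's method started at $\psi$ converges to a zero of $f$.

(2) If $f(\psi)=0$, then Newton's method converges to $\psi$ from every point $K(a_0)\circ\psi$ with $\|a_0\|_\sigma\le c/L$.

In both cases the convergence holds in $G^r$ for $s\le r<\sigma$, with order at least $q(\delta)$ in the sense of Eq.(18).

**Proof** For (1), take $a_0=0$; the case $\beta=0$ is trivial. For (2), take $\beta=B=c/L$ and note that $L^\delta\beta^{2\delta}\le c^{2\delta}\le c$. $\square$

**Remark 1** The high norm $B$ may be arbitrarily large, provided that $\beta$ is correspondingly small. Omitting $D$ from Eq.(9) would give the ordinary Newton method in a chart, which is covered by the classical theorem. That method does not, in general, keep the iterates in a subgroup, as Eq.(7) does in the next example.

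**Example 1** Wang and Li (2007) applied their criterion to finding an orthogonal matrix with prescribed skew-symmetric part. The analogue here is to find an area-preserving diffeomorphism of $\mathbb T^2$ whose Jacobian matrix has prescribed skew-symmetric part. A related problem occurs in (Moser and Veselov, 2002).

Let $s>2$ and $\delta>1/2$, and let $\Omega\in H^{\sigma-1}(\mathbb T^2)$ have mean zero. Define
$$f(\mathrm{id}+a)=\big(\partial_1a^2-\partial_2a^1-\Omega,\ \ \det(I+\nabla a)-1,\ \ \operatorname{mean}a\big).$$
The first two components are $H^{s-1}$ functions of mean zero. The operator $\mathrm df_{\mathrm{id}}=(\operatorname{curl},\operatorname{div},\operatorname{mean})$ is invertible, and
$$F(a)=F(0)+a+\nabla\Delta^{-1}\det\nabla a,\qquad\|F(0)\|_r\lesssim\|\Omega\|_{r-1}.$$
Eq.(3) gives Eq.(10), with $L$ independent of $\Omega$. Since $\|\Omega\|_{s-1}\le\|\Omega\|_{\sigma-1}$, Corollary 1 shows that Newton's method started at the identity converges to a solution whenever
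$$\|\Omega\|_{s-1}^{2\delta-1}\,\|\Omega\|_{\sigma-1}\le c'(s,\delta).$$

The second component of $\mathrm df_\varphi(u)$ is $((\operatorname{div}u)\circ\varphi)\det\nabla\varphi$. So the Newton direction at an area-preserving map is divergence-free, and every iterate preserves area exactly.

## SHARPNESS OF THE CRITERIA

In this section $M=(\mathbb R/2\pi\mathbb Z)^d$ with $d\ge2$, and $\|a\|_r^2=\sum_{\xi\in\mathbb Z^d}(1+|\xi|^2)^r|\hat a(\xi)|^2$. For a vector field $a=(a^1,\dots,a^d)$, let $\tau$ and $w$ be the means of $a^1$ and $a^2$, and put
$$z_k=k^s\,\widehat{a^2}(k,0,\dots,0)\quad(k\ge1),\qquad p(a)=\sum_{k=2,4,8,\dots}|z_k|^2+\sum_{k\ \mathrm{odd}}\operatorname{Im}(z_k^2).$$
The first sum runs over the powers of two. Then $p$ is a bounded quadratic form on $\mathcal G^s$.

Let $g=g^1e_1+g^2e_2$ be a smooth function of one real variable with $g(0)=g'(0)=0$. Near the identity, define
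$$f_g(\mathrm{id}+a)=a+p(a)e_1-g(w). \tag{24}$$
This is a $C^\infty$ map into $\mathcal G^s$, with $f_g(\mathrm{id})=0$ and derivative $I$ there. For $g=0$ it is a quadratic polynomial, denoted by $f_0$. The nonlinear part of $f_g$ takes values in the constant vector fields, whose norms do not depend on $r$. Therefore $f_g$ satisfies the tame Lipschitz condition at the identity for every $\delta>0$, with a single constant $L$.

Let $S$ be the space of fields $a=\tau e_1+(w+v(x_1))e_2$, where $v\in H^s$ has mean zero. Such a field is determined by $\tau$, $w$ and the $z_k$, and the maps $\mathrm{id}+a$ form a group of volume-preserving diffeomorphisms. Put
$$\omega(t)=1-\int_0^1e^{itt'}\,\mathrm dt'=1-\frac{\sin t}{t}-i\,\frac{1-\cos t}{t}.$$

**Lemma 5** Let $a\in S$ and $g'(w)=0$. Then one step of Newton's method for $f_g$ leads to the element of $S$ given by
$$\tau_+=p(a)+g^1(w),\qquad w_+=g^2(w),\qquad z_k^+=\omega\big(k(\tau_+-\tau)\big)\,z_k. \tag{25}$$

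**Proof** First take any $\eta=he_1+(h'-v(x_1))e_2$ with $h,h'\in\mathbb R$. The field in Eq.(8) is $u=he_1+(h'-v(x_1-\tau))e_2$. Integrating its flow gives
$$a+\eta+D(a,\eta)=(\tau+h)e_1+\Big(w+h'+v(x_1)-\int_0^1v(x_1+th)\,\mathrm dt\Big)e_2. \tag{26}$$
Thus $z_k$ is multiplied by $\omega(kh)$.

Now $F'(a)\eta=\eta+(p'(a)\eta)e_1$, and this operator is invertible because $p'(a)e_1=0$. For $\eta$ as above, $p'(a)\eta=-2p(a)$. So $\eta$ solves the Newton equation when $h=p(a)+g^1(w)-\tau$ and $h'=g^2(w)-w$. $\square$

The function $\omega$ vanishes only at $0$, where $\omega'(0)=-i/2$, and it tends to $1$ at infinity. Hence
$$\min\{1,|t|\}\lesssim|\omega(t)|\le2\min\{1,|t|\}. \tag{27}$$
Moreover, $\omega(-t)=\overline{\omega(t)}$, $\omega=1$ at the nonzero multiples of $2\pi$, and
$$|\omega(t)|^2=1+\frac{2(1-\cos t-t\sin t)}{t^2}.$$
In particular $|\omega(\pi/2)|<1$ and $\Gamma:=|\omega(\pi)|^2=1+4/\pi^2>1$.

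We first show that the finite-dimensional approach fails for every map.

**Proposition 1** Let $f$ be any $C^1$ map near $\psi\in G^s$, with $\mathrm df_\psi$ invertible. Then, with norms taken in $\mathcal G^s$,

(1) $\displaystyle\limsup_{u\to0}\|\mathrm df_\psi^{-1}(\mathrm df_{\exp(u)\circ\psi}-\mathrm df_\psi)\|\ge2$;

(2) if $f(\psi)=0$, the Newton map $a\mapsto a_+$ satisfies $\displaystyle\limsup_{a\to0}\|a_+\|_s/\|a\|_s\ge\sqrt\Gamma>1$.

**Proof** (1) Let $u=(\pi/k)e_1$ and $h=\sin(kx_1)e_1$. Then $h\circ\exp(u)=-h$, so $\mathrm df_\psi^{-1}\mathrm df_{\exp(u)\circ\psi}(h)=-F'(u)h$. Since $F'(u)\to I$ as $k\to\infty$, the assertion follows.

(2) For $\varphi,\tilde\varphi$ near the identity, the mean value formula and Eqs.(3) and (6) give
$$\|h\circ\varphi-h\circ\tilde\varphi\|_{s-1}\lesssim\|h\|_s\|\varphi-\tilde\varphi\|_{s-1}.$$
Let $u,\varphi_t$ and $\tilde u,\tilde\varphi_t$ correspond to small $(a,\eta)$ and $(a,\tilde\eta)$, as in the proof of Lemma 2. Then $\|\varphi_t-\varphi_0\|_{s-1}\lesssim\|u\|_s$, and Gronwall's inequality gives $\|\varphi_t-\tilde\varphi_t\|_{s-1}\lesssim\|u-\tilde u\|_s$. From
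$$D(a,\eta)-D(a,\tilde\eta)=\int_0^1\big[(u-\tilde u)\circ\varphi_t-(u-\tilde u)\circ\varphi_0+\tilde u\circ\varphi_t-\tilde u\circ\tilde\varphi_t\big]\,\mathrm dt$$
we obtain
$$\|D(a,\eta)-D(a,\tilde\eta)\|_{s-1}\lesssim(\|\eta\|_s+\|\tilde\eta\|_s)\|\eta-\tilde\eta\|_s.$$

Fix $A>0$. Take $a=(\pi/k)e_1+ve_2$, where $v$ is a multiple of $\cos kx_1$ with $\|v\|_s=A/k$. Let $\eta$ be the Newton step and let $\tilde\eta=-a$. As $k\to\infty$ we have $\|\eta-\tilde\eta\|_s=o(1/k)$, so the last bound is $o(1/k^2)$. Since $|z_k(b)|\le\min\{\|b\|_s,k\|b\|_{s-1}\}$ for any field $b$, Eq.(26) gives
$$z_k(a_+)=\omega(-\pi)z_k(a)+o(1/k).$$
Hence $\|a_+\|_s\ge(\sqrt\Gamma-o(1))A/k$, while $\|a\|_s=\sqrt{A^2+\pi^2}/k$. Let $k\to\infty$ and then $A\to\infty$. $\square$

The functions $g$ below are obtained as follows. Put $W_1=1/4$ and $W_{i+1}=e^{-1/W_i}$, so that $W_{i+1}\le W_i/4$. Divide the positive integers into consecutive blocks $I_1,I_2,\dots$, where $I_j$ has $2j$ elements. Let $\chi$ be smooth, supported in $(1/2,3/2)$ and equal to $1$ near $1$. Given vectors $g_i\in\mathbb R^2$ with $|g_i|\le2e^{-1/W_i}$, set
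$$g(w)=\sum_{i\ge1}g_i\,\chi(w/W_i). \tag{28}$$
The terms have disjoint supports, and the $l$-th derivative of the $i$-th term is $O(W_i^{-l}e^{-1/W_i})$. So $g$ is $C^\infty$ and vanishes to infinite order at $0$. Also $g(W_i)=g_i$ and $g'(W_i)=0$.

**Theorem 2** Let $M$ be the above torus, $d\ge2$, and $s>d/2+1$.

(1) For every large odd $k$, Newton's method for $f_0$ has a point $\mathrm{id}+a^{(k)}$ of period two, with $\|a^{(k)}\|_r\lesssim k^{r-s-1/2}$ for all $r\ge s$. Consequently, for $\delta>1/2$, the exponent $2\delta-1$ in Eq.(17) cannot be replaced by a larger one.

(2) For a suitable $g$, there are real-analytic initial points, converging to the identity in $G^{s+1/2}$, from which Newton's method for $f_g$ enters a 2-cycle. Consequently Theorem 1 is false for every $\delta\in(0,1/2]$.

**Proof** (1) Choose $t_*\in(\pi/2,\pi)$ with $|\omega(t_*)|=1$, and write $\omega(t_*)=e^{-i\nu}$. Then $\sin\nu=(1-\cos t_*)/t_*>0$. Define $a^{(k)}\in S$ by
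$$\tau=-\frac{t_*}{2k},\qquad w=0,\qquad z_k=\Big(\frac{t_*}{2k\sin\nu}\Big)^{1/2}e^{i\nu/2},$$
with all other $z_l$ equal to zero. The norm bound is immediate.

We have $p(a^{(k)})=t_*/(2k)$. By Eq.(25), the first step replaces $\tau$ by $-\tau$, and $z_k$ by $\omega(t_*)z_k=\bar z_k$. This reverses the sign of $p$. The second step therefore restores $\tau$ and multiplies $\bar z_k$ by $\omega(-t_*)=e^{i\nu}$, which returns us to $a^{(k)}$.

With $\beta=\|a^{(k)}\|_s$ and $B=\|a^{(k)}\|_\sigma$, we have $\beta\to0$ and $\beta^{\lambda}B\to0$ for every $\lambda>2\delta-1$. This proves the last assertion of (1).

(2) Fix $j\ge1$, and let $k=k_j$ be a large odd number. We prescribe an orbit $a_0,\dots,a_{2j}$ in $S$ that contains only the frequency $k$. Let $w_0,\dots,w_{2j-1}$ be the numbers $W_i$, $i\in I_j$, in order, and let $w_{2j}=0$. Put
$$\tau_n=-\frac{t_*}{2k}\quad(n\text{ even}),\qquad\tau_n=-\frac{t_*}{2k}+\frac\pi k\quad(n\text{ odd}),$$
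$$z_{k,0}=\Gamma^{-j}z_k(a^{(k)}),\qquad z_{k,n+1}=\omega((-1)^n\pi)\,z_{k,n}.$$
Every two steps multiply $z_k$ by $\Gamma$, so $a_{2j}=a^{(k)}$. Moreover $|z_{k,n}|\le|z_k(a^{(k)})|$, so $|p(a_n)|\lesssim1/k$.

By Eq.(25), this is an orbit of Newton's method provided that
$$g(w_n)=(\tau_{n+1}-p(a_n),\ w_{n+1}),\qquad g'(w_n)=0\qquad(0\le n<2j).$$
The first components are $O(1/k_j)$. For $k_j$ large enough, these values therefore satisfy the bound required in Eq.(28). The blocks are disjoint, so one function $g$ serves for all $j$.

For large $j$ the whole orbit lies in the domain of $f_g$. From step $2j$ onwards $w=0$, and the orbit follows the cycle in (1). Finally,
$$\|a_0\|_{s+1/2}\lesssim\Gamma^{-j}+k_j^{-1}+w_0\to0\qquad(j\to\infty).$$
For $\delta\le1/2$, Eq.(17) thus holds with $\beta=B=\|a_0\|_\sigma$ for large $j$, whatever $c>0$ is chosen. $\square$

The last theorem shows that neither the order nor the range of norms in Eq.(18) can be improved.

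**Theorem 3** Let $M$ be the above torus, $d\ge2$, $s>d/2+1$ and $\delta>1/2$.

(1) There are initial points, arbitrarily close to the identity in $G^\sigma$, for which the Newton iterates of $f_0$ satisfy
$$\|a_n\|_{L^2}\ge e^{-C\,q(\delta)^n},\qquad n\ge0,$$
with $C$ depending on the initial point.

(2) For a suitable $g$, there are initial points, arbitrarily close to the identity in $G^\sigma$, for which the Newton iterates of $f_g$ satisfy $\sup_n\|a_n\|_\sigma=\infty$.

**Proof** In both parts the iteration is well defined by Corollary 1.

(1) For small $\varepsilon>0$, take $a_0\in S$ with $\tau_0=\varepsilon$, $w_0=0$ and
$$z_{k,0}=\frac{\varepsilon k^{-\delta}}{\log_2k}\qquad(k=2,4,8,\dots),$$
all other $z_k$ being zero. Then $\|a_0\|_\sigma\lesssim\varepsilon$. In this part $k$ runs over the powers of two. By Eq.(25), $\tau_{n+1}=\sum_k|z_{k,n}|^2$.

Put $\rho_n=\tau_{n+1}/\tau_n$. If $\rho_0,\dots,\rho_{n-1}\le1/2$, then $\tau_i/2\le|\tau_{i+1}-\tau_i|\le\tau_i$ for $i<n$. Eq.(27) then gives an absolute constant $C_5\ge1$ such that
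$$C_5^{-n}\le\frac{|z_{k,n}|}{z_{k,0}\prod_{i<n}\min\{1,k\tau_i\}}\le C_5^{\,n}. \tag{29}$$
In particular $\tau_{n+1}>0$.

We first show that $\rho_n\le1/2$ for all $n$. Fix $\theta$ with $1/2<\theta<\min\{1,\delta\}$. Whenever $\rho_n\le1/2$, Eq.(27) gives
$$|z_{k,n+1}|\le2(k\tau_n)^\theta|z_{k,n}|.$$
Since $\rho_0=O(\varepsilon)$, this implies $\rho_1=O(\varepsilon^{2\theta})$.

Now let $n\ge1$ and $\rho_0,\dots,\rho_n\le1/2$. Let $k_*$ be the power of two in $[1/\tau_{n-1},2/\tau_{n-1})$. For $k\ge k_*$ the product in Eq.(29) equals $1$, so $|z_{k,n}|\le C_5^{2n}(k_*/k)^\delta|z_{k_*,n}|$. Splitting the sum at $k_*$ and using $\theta<\delta$, we get
$$\tau_{n+2}\le4(k_*\tau_n)^{2\theta}\sum_k(k/k_*)^{2\theta}|z_{k,n}|^2\le C_6^{\,n}\rho_{n-1}^{2\theta}\,\tau_{n+1}.$$
That is, $\rho_{n+1}\le C_6^{\,n}\rho_{n-1}^{2\theta}$, with $C_6$ independent of $\varepsilon$. Since $2\theta>1$, for small $\varepsilon$ we have
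$$C_6^{\,n}\varepsilon^{\theta}e^{-2\theta(n-1)^2}\le\sqrt\varepsilon\,e^{-(n+1)^2}\qquad\text{for all }n\ge1.$$
Induction now gives $\rho_n\le\sqrt\varepsilon\,e^{-n^2}\le1/2$. So Eq.(29) holds for every $n$.

Let $n\ge m+1$, and apply Eq.(29) to the power of two $k$ in $[1/\tau_{n-m-1},2/\tau_{n-m-1})$. The factors with $i\le n-m-1$ equal $1$, and each of the other $m$ factors is at least $\tau_i/\tau_{n-m-1}$. Therefore
$$\sqrt{\tau_{n+1}}\ge|z_{k,n}|\ge\frac{2^{-\delta}\varepsilon\,C_5^{-n}}{\log_2(2/\tau_{n-m-1})}\prod_{j=0}^m\tau_{n-1-j}^{\theta_j}.$$
For the positive increasing sequence $\lambda_n=-\log\tau_n$, this says
$$\lambda_{n+1}\le2\sum_{j=0}^m\theta_j\lambda_{n-1-j}+2\log(1+\lambda_{n-m-1})+O(n).$$
It follows that $\lambda_n$ grows at most exponentially, so the logarithmic term is also $O(n)$. Dividing by $q^{n+1}$ and using Eq.(11), we obtain
$$q^{-n-1}\lambda_{n+1}\le\max_{i\le n}q^{-i}\lambda_i+O(nq^{-n}).$$
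The error terms are summable, so $\lambda_n\le Cq^n$. Since $\|a_n\|_{L^2}\ge\tau_n$, assertion (1) follows.

(2) Choose an increasing sequence of integers $k_j$ of the form $6\cdot2^l$, $l\ge0$, such that $\pi/k_j\le e^{-1/W_i}$ for all $i\in I_j$. These frequencies do not occur in $p$. In Eq.(28) take, for $i\in I_j$,
$$g_i=(\pi/k_j,\ W_{i+1})\quad(i\text{ odd}),\qquad g_i=(0,\ W_{i+1})\quad(i\text{ even}).$$
Fix a large $j_0$. Start in $S$ with $\tau=0$, $w=W_{\min I_{j_0}}$ and $z_{k_j}=\Gamma^{-j/2}k_j^{-\delta}$ for $j\ge j_0$, all other $z_k$ being zero. The $H^\sigma$ norm of this field tends to zero as $j_0\to\infty$.

By Eq.(25), $w$ runs through the numbers $W_i$. While $i$ runs through $I_j$, the coordinate $\tau$ moves $j$ times from $0$ to $\pi/k_j$ and back. During an earlier block $I_{j'}$, each step multiplies $z_{k_j}$ by $\omega(\pm\pi k_j/k_{j'})=1$, because $k_j/k_{j'}$ is an even integer. Over the block $I_j$ it is multiplied by $\Gamma^j$. At the end of that block,
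$$\|a_n\|_\sigma\ge k_j^\delta|z_{k_j,n}|=\Gamma^{j/2},$$
which tends to infinity with $j$. $\square$
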